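# Scale-free planning at the minimax rate for deterministic dynamics & discounted rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget planning with deterministic transitions and noisy discounted rewards, when neither the smoothness nor the noise is known. For discount $\gamma$, smoothness $\rho\le\gamma$ and branching factor $\kappa>1/\gamma^2$, the best known simple regret is the rate $n^{-\log(1/\rho)/\log(\gamma^2\kappa/\rho^2)}$ of PlaTγPOOS. In the same setting of nonnegative rewards and bounded noise, we obtain

$$\widetilde O\Big(n^{-\frac{\log(1/\rho)}{\log(\gamma\kappa/\rho)}}+n^{-1/2}\Big),$$

which is polynomially smaller whenever $\rho<\gamma$, and we prove that this rate is minimax optimal. More generally, we determine the minimax budget up to logarithmic factors at every noise level, for noise with a finite moment of any order $q>1$, with or without nonnegative observations. One algorithm attains all these rates without knowing any of the parameters other than $\gamma$.

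## 1. Introduction

A planner has $n$ calls to a simulator and must then recommend a first action. Its *simple regret* is the value lost by taking that action instead of the best one. We ask how small this loss can be when transitions are deterministic, rewards are random, and the scales of the problem are unknown.

Hren & Munos (2008) treated noiseless rewards. For random rewards of known range, Bubeck & Munos (2010) introduced OLOP and proved a lower bound in terms of the number of actions. Bartlett et al. (2019a) removed the need to know the ranges. Their algorithm, PlaTγPOOS, also exploits a smoothness $\rho$ smaller than $\gamma$. In the high-noise regime, their Theorem 3 gives

$$\mathbb E r_n=\begin{cases}\widetilde O\big(n^{-1/2}\big)&\text{if }\gamma^2\kappa\le1,\\[2pt] \widetilde O\Big(n^{-\frac{\log(1/\rho)}{\log(\gamma^2\kappa/\rho^2)}}\Big)&\text{if }\gamma^2\kappa>1.\end{cases}\tag{1}$$

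They give no lower bound. They also ask whether the optimizer StroquOOL (Bartlett et al., 2019b), applied to planning, enjoys equivalent guarantees.

**Our contributions.** We show that

- for nonnegative rewards, the second exponent in (1) can be strictly improved for every $\rho<\gamma$ (Theorems 1 and 2);
- the allocation of StroquOOL, with estimates shared across sequences, attains the improved rate, which answers the question above;
- a robust version adapts to an unknown number of finite moments of the noise;
- the robust version also adapts to the noise of individual transitions, which can beat the first rate in (1) even when $\rho=\gamma$ (Theorem 3 and Corollary 1);
- Theorem 1 is minimax optimal up to logarithmic factors at every noise level (Theorem 4).

Among related algorithms, KL-OLOP (Leurent & Maillard, 2019) uses confidence intervals that shrink near the ends of a known reward range, but its guarantee is that of OLOP. MDP-GapE (Jonsson et al., 2020) has gap-dependent guarantees at fixed confidence, again for a known range. To our knowledge, (1) is the best previous bound for $\rho<\gamma$.

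Several of our tools are borrowed. The allocation, the cross-validation and the counting of near-optimal rivals come from Bartlett et al. (2019b). Sharing estimates across sequences, and hiding one improved reward in a tree to prove a lower bound, go back to Bubeck & Munos (2010). Bounding a variance by a mean is a standard source of fast rates. Our use of the median of means and of two-point heavy-tailed laws follows Bubeck et al. (2013).

## 2. Background

The MDP has $K\ge2$ actions, deterministic transitions, nonnegative mean rewards and a known discount $\gamma\in(0,1)$. A call to a transition with mean reward $r$ returns the next state and a fresh independent observation $Y$ with

$$\mathbb EY=r,\qquad \|Y-r\|_q\le b,$$

for some unknown $q\in(1,\infty]$ and $b\ge0$. We distinguish two models.

**Nonnegative rewards.** Every observation satisfies $Y\ge0$.

**Signed rewards.** Observations may have either sign.

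Bartlett et al. (2019a) take rewards in $[0,R_{\max}]$ and noise bounded by $b$, and their experiments shift the rewards to keep the observations nonnegative. This is the first model with $q=\infty$. If their range condition is imposed on the means only, one gets the second model with $q=\infty$. We settle both.

### 2.1 Planning under a finite numerical budget

After at most $n$ calls, the planner recommends an action $a(n)$ at the initial state $x_0$ and incurs

$$r_n\triangleq\max_aQ^\star(x_0,a)-Q^\star(x_0,a(n)).$$

Counting openings instead of calls, as Bartlett et al. (2019a) do, changes $n$ by at most a factor $K$.

### 2.2 The planning tree

A node $a$ is a finite sequence of actions, and its length is its depth $h(a)$. We identify a nonempty node $e$ with its last transition, called an *edge* of *level* $t(e)=h(e)-1$ and mean reward $r(e)$. We write $e\preceq a$ if $e$ is a nonempty prefix of $a$. Let

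$$u(a)\triangleq\sum_{e\preceq a}\gamma^{t(e)}r(e),$$

and let $v(a)$ be the best value of an infinite sequence beginning with $a$. Set $v^\star=v(\emptyset)$ and $\Delta(a)=v^\star-v(a)$. The gap $\Delta$ is nondecreasing along paths, every depth has a node of gap zero, and $r_n=\Delta(a(n))$.

**Assumption 1.** There are $\nu>0$, $\rho\in(0,\gamma]$, $\kappa\ge1$ and $C\ge1$ such that, with $w_h\triangleq\nu\rho^h$, for all $h\ge0$:

1. every node of depth $h$ satisfies $v(a)-u(a)\le w_h$;
2. at most $C\kappa^h$ nodes of depth $h$ satisfy $u(a)\ge v^\star-3w_h$.

These are the smoothness in Proposition 1 of Bartlett et al. (2019a) and their branching factor $\kappa^u(\nu,\rho)$ with its constant $C$. Part 1 implies $r_n\le\nu$, and $\gamma^tr(e)\le w_t$ for every edge of level $t$.

Let $q'=q/(q-1)$, with $q'=1$ if $q=\infty$. The type of noise enters our bounds through two exponents,

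$$k\triangleq\max(2,q'),\qquad \lambda\triangleq\begin{cases}q'&\text{for nonnegative rewards,}\\ k&\text{for signed rewards.}\end{cases}$$

With $b_t\triangleq b\gamma^t$, the *effective noise* at level $t$ is

$$s_t\triangleq\min\big\{b_t,\ b_t^{\lambda/k}w_t^{1-\lambda/k}\big\}.\tag{2}$$

For nonnegative rewards with bounded noise, $\lambda=1$, $k=2$ and $s_t=\min\{b_t,\sqrt{b_tw_t}\}$.

## 3. Optimization vs. planning

In planning, the estimate of $u(a)$ is a sum over edges, and shallow edges carry the most weight. The eligibility rule of StroquOOL only ensures that a node sampled $m$ times has ancestors sampled at least $m$ times. That is too few to make all estimates uniformly accurate. PlaTγPOOS therefore imposes sample sizes proportional to $h\gamma^{2h}$ along each path.

Uniform accuracy is not needed, however. To reach regret of order $\varepsilon$, it is enough that the error at $a$ be a fraction of $\Delta(a)+\varepsilon$. Follow the path to $a$. While its prefix of depth $t$ is nearly optimal, that prefix has at most $C\kappa^t$ rivals, so StroquOOL gives it about $n/\kappa^t$ samples. Once a prefix stops being nearly optimal, $\Delta(a)$ is large enough to absorb the errors of all later edges.

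The better exponent comes from a second observation. Smoothness makes deep mean rewards small, and a bounded nonnegative variable with a small mean has a small variance. The discounted variance at level $t$ therefore decays like $(\gamma\rho)^t$ rather than $\gamma^{2t}$. An allocation based on ranks benefits from this without knowing $\rho$.

## 4. Deterministic dynamics, stochastic rewards

Fix an odd integer $\ell$. A *batch of size $m$* at an edge $e$ consists of $\ell$ groups of $m$ calls. Its estimate $\widehat r$ is the median of the group averages, and its *error* is $\gamma^{t(e)}|\widehat r-r(e)|$.

To *open* a node $a$ with size $m$ is to draw such a batch at each child $e$, and to set $T_e=m$ and $\widehat u(e)=\widehat u(a)+\gamma^{t(e)}\widehat r$. At the root, $\widehat u=0$ and $T=\infty$.

> **Input:** $n$, the actions, $\gamma$, $\ell$.
>
> **Initialization:** $B\leftarrow\big\lfloor n/(2K\ell(1+\log_2n)^2)\big\rfloor$ and $B_h\leftarrow B/(h+1)$.
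>
> **Exploration.** For $h=0,1,\dots$ while $B_h\ge1$, and for each $m\in\{1,2,4,\dots\}$ with $m\le B_h$, in decreasing order: among the unopened nodes of depth $h$ with $T_a\ge m$, open with size $m$ the $\lfloor B_h/m\rfloor$ nodes with largest $\widehat u$, or all of them if there are fewer.
>
> **Cross-validation.** For each $m\in\{1,2,4,\dots\}$ with $m\le B$: let $a^m$ maximize $\widehat u$ over the nonempty nodes with $T_a\ge m$. Draw a new batch of size $\lfloor B_{t(e)}\rfloor$ at each $e\preceq a^m$. Let $\widetilde u(a^m)$ be the discounted sum of these estimates.
>
> **Output** the first action of the candidate with largest $\widetilde u$.

*Figure 1. Shared StroquOOL. Ties are broken arbitrarily.*

The exploration is that of StroquOOL, with sizes rounded to powers of two. The cross-validation is spread along the path of each candidate. Appendix A checks the budget. We consider two versions, each with a factor $\Lambda$ that appears only in the bounds.

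- The **plain** version has $\ell=1$ and $\Lambda=\log_2n$. We analyze it for $q=\infty$.
- The **robust** version has $\ell$ equal to the smallest odd integer at least $4\log_2n$, and $\Lambda=1$. We analyze it for all $q\in(1,\infty]$.

### 4.1 Analysis of shared StroquOOL

For $\varepsilon\in(0,\nu)$, let $H=H(\varepsilon)$ be the integer with $w_{H+1}\le\varepsilon<w_H$. Call a node *good* if $\Delta(a)\le w_{h(a)}/2$. All ancestors of a good node are good. Give an edge $e$ of level $t$ the weight

$$\omega(e)\triangleq\begin{cases}(t+1)\kappa^t&\text{if }t\le H\text{ and the parent of }e\text{ is good},\\ (\max(t,H)+1)\kappa^H&\text{otherwise.}\end{cases}$$

A batch at $e$ is *large* if its size is at least $B/(2C\omega(e))$.

**Lemma 1.** *Suppose that $B\ge C(H+1)\kappa^H$, and that numbers $y(e)\ge0$ satisfy*

$$\sum_{e\preceq a}y(e)\le\frac{\Delta(a)+\varepsilon}{4}\quad\text{for every node }a.\tag{3}$$

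*Let $\xi$ be the event that every large batch drawn at any edge $e$ has error at most $y(e)$. On $\xi$, we have $r_n\le4\varepsilon$.*

All our upper bounds follow by choosing the tolerances $y(e)$. The proofs are in Appendices B and C. Define

$$S_h\triangleq\sum_{t=0}^hs_t\big((t+1)\kappa^t\big)^{1/k},\qquad d_j\triangleq\frac{\log\kappa+j\log(\gamma/\rho)}{\log(1/\rho)}\quad(j\ge0).$$

**Theorem 1.** *Under Assumption 1, for either version and every integer $h\ge0$ with $C(h+1)\kappa^h\le B$,*

$$\mathbb Er_n\le4\nu\rho^{h+1}+\frac{1700}{(1-\sqrt\gamma)^2}\,S_h\Big(\frac{C\Lambda}{B}\Big)^{1/k}.$$

Optimizing over $h$ gives explicit rates. The notation $\widetilde O$ hides powers of $\log n$ and constants depending on $(\gamma,\rho,\kappa,C,K,q)$, but not on $b$ or $\nu$.

**Theorem 2 (high- and low-noise regimes).** *Under Assumption 1, for either version, every $b\ge0$ and $B\ge C$,*

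$$\mathbb Er_n\le\widetilde O\bigg(\nu\Big(\frac{b^\lambda}{\nu^\lambda n}\Big)^{1/\max(k,d_\lambda)}\bigg)+\begin{cases}4\nu\rho^{\lfloor B/C\rfloor}&\text{if }\kappa=1,\\ \widetilde O\big(\nu n^{-1/d_0}\big)&\text{if }\kappa>1.\end{cases}$$

*In particular, for nonnegative rewards with bounded noise, the first term is*

$$\widetilde O\Big(\sqrt{b\nu/n}\Big)\ \text{ if }\gamma\rho\kappa\le1,\qquad \widetilde O\bigg(\nu\Big(\frac{\nu n}{b}\Big)^{-\frac{\log(1/\rho)}{\log(\gamma\kappa/\rho)}}\bigg)\ \text{ if }\gamma\rho\kappa>1.$$

The first term sets the rate for any fixed $b>0$. The second is the rate of noiseless planning.

| Rewards | Noise | Bartlett et al. (2019a) | This paper (minimax) |
|---|---|---|---|
| nonnegative | bounded | $\max(2,d_2)$ | $\max(2,d_1)$ |
| nonnegative | $2\le q<\infty$ | not covered | $\max(2,d_{q'})$ |
| signed | bounded | $\max(2,d_2)$ | $\max(2,d_2)$ |
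| signed | $2\le q<\infty$ | not covered | $\max(2,d_2)$ |
| either | $1<q<2$ | not covered | $\max(q',d_{q'})$ |

*Table 1. The exponent $D$ in the rate $n^{-1/D}$, for fixed $b>0$. Smaller is better.*

**Worst-case comparison with PlaTγPOOS.** If $\rho<\gamma$ and $\gamma^2\kappa>1$, then $\max(2,d_1)<d_2$, so the gain over (1) is polynomial. For $\gamma=0.95$, $\rho=1/2$ and $\kappa=2$, the rate improves from about $n^{-0.35}$ to $n^{-1/2}$. Table 1 also shows that (1) is the minimax rate when only the variance is bounded. For nonnegative rewards and $\rho<\gamma$, each further moment improves the rate until it reaches $n^{-1/2}$.

**Adaptation to the deterministic case.** For $b=0$, Theorem 2 gives an exponential rate if $\kappa=1$ and the rate $n^{-1/d_0}$ otherwise. These are the low-noise rates derived in the appendix of Bartlett et al. (2019a). Their Theorem 4 is printed with $n/b^2$ in place of $n$, a form that cannot hold as $b\to0$ by our lower bound.

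**Adaptation to the noise of each transition.** Let $Y$ be an observation at $e$. Define

$$\sigma(e)\triangleq\gamma^{t(e)}\|Y-r(e)\|_{\min(q,2)},\qquad \Phi(\varepsilon)\triangleq\sup_a\frac{\sum_{e\preceq a}\sigma(e)\,\omega(e)^{1/k}}{\Delta(a)+\varepsilon}.$$

Noise on a path counts in $\Phi$ only relative to the gap of that path.

**Theorem 3.** *Under Assumption 1, let $\varepsilon\in(0,\nu)$ satisfy $B\ge C(H+1)\kappa^H$ and $B\ge2C(64\,\Phi(\varepsilon))^k$. Then the robust version has $r_n\le4\varepsilon$ with probability at least $1-1/n$.*

This improves on (1) without any extra smoothness when the optimal value is close to its largest possible value.

**Corollary 1.** *Let the observations lie in $[0,1]$, and let Assumption 1 hold with $\rho=\gamma$, $\nu=1/(1-\gamma)$ and $\gamma^2\kappa<1$. Put $\zeta=\nu-v^\star$ and $D=\max(1,d_0)<2$. Uniformly in $\zeta$, the robust version has*

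$$\mathbb Er_n=\widetilde O\big(\zeta^{1-D/2}\,n^{-1/2}+n^{-1/D}\big).$$

**The reset condition.** Suppose that a call at level $t$ costs $t+1$, because its state must be reached from the root. Take $B_h=B/(h+1)^2$, and square the corresponding depth factors in $\omega$, in $S_h$ and in the conditions $B\ge C(h+1)\kappa^h$. The budget computation is unchanged. So are the proofs, since $(j+1)^{2/k}\le j+1$ covers the two places where these factors are bounded, in Lemma 4 and Theorem 2. The polynomial rates remain, and $\rho^{\lfloor B/C\rfloor}$ becomes $\rho^{\lfloor\sqrt{B/C}\rfloor}$.

## 5. A matching lower bound

For $\varepsilon\in(0,\nu)$, define

$$M(\varepsilon)\triangleq\sum_{t=0}^{H(\varepsilon)}\kappa^t\max\big\{1,(s_t/\varepsilon)^k\big\}.$$

**Theorem 4.** *Fix either reward model and any $q,b,\nu,\rho,\gamma$ as in Section 2. Let $1\le\kappa\le K$ and $C\ge4K^J$, where $J=\lfloor\log6/\log(1/\rho)\rfloor$. Consider any planner, possibly randomized, that knows these parameters and may call any edge. If $n\le M(\varepsilon)/4$, then on some problem with these parameters,*

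$$\mathbb Er_n\ge(1-\rho)\varepsilon/32.$$

Conversely, Hölder's inequality gives $S_H\le(H+1)\,\varepsilon\,M(\varepsilon)^{1/k}$. By Theorem 1, the regret is therefore $O(\varepsilon/(1-\gamma)^2)$ as soon as

$$B\ge C\Lambda(H+1)^kM(\varepsilon).$$

Since $H\le\log(\nu/\varepsilon)/\log(1/\rho)$, the minimax budget for accuracy of order $\varepsilon$ is $M(\varepsilon)$, up to constants and logarithmic factors, uniformly in $b$ and $\nu$. We do not claim that the logarithmic factors are optimal.

For fixed $b>0$ and $\nu$, the term $t=0$ of $M(\varepsilon)$ is of order $\varepsilon^{-k}$. With $\theta=(b/\nu)(\gamma/\rho)^H\ge b/\nu$, the term $t=H$ is at least $\kappa^H\min(\theta^k,\theta^\lambda)$, which is of order $\varepsilon^{-d_\lambda}$. This proves the optimality claimed in Table 1.

## A. The algorithm respects the budget

Let $L=1+\log_2n$. There are at most $L$ values of $m$, and $\sum_{h<B}B_h\le BL$. A pass at depth $h$ uses at most $K\ell B_h$ calls, so exploration uses at most $K\ell BL^2$. Each candidate uses at most $\ell BL$ further calls. The total is at most $(K+1)\ell BL^2\le n$. In particular, at most $n$ batches are drawn.

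## B. Proofs of the lemmas

**Proof of Lemma 1.** We work on $\xi$. Write $g(a)=v^\star-u(a)$, so that $\Delta(a)\le g(a)\le\Delta(a)+w_{h(a)}$.

*Step 1: comparing two estimates.* Let $\bar u(a)$ and $\bar u(a')$ be estimates built only from large batches. By (3),

$$\bar u(a)\le v^\star-\tfrac34g(a)+\tfrac14\varepsilon,\qquad \bar u(a')\ge v^\star-g(a')-\tfrac14(\Delta(a')+\varepsilon).$$

Hence

$$\bar u(a)\ge\bar u(a')\ \Longrightarrow\ 3g(a)\le4g(a')+\Delta(a')+2\varepsilon.\tag{4}$$

*Step 2: all good nodes are well sampled.* For $h\le H$, let $m_h$ be the largest power of two not exceeding $B_h/(C\kappa^h)$. Then $m_0\ge\dots\ge m_H\ge1$ and $m_h>B_h/(2C\kappa^h)$. We show by induction that every good node of depth $h\le H$ is opened with size at least $m_h$.

The root is opened in the first pass, so the claim holds for $h=0$. Let $1\le h\le H$, and take any node $a$ of depth $h$ with $T_a\ge m_h$. The eligibility rule makes $T$ nonincreasing along paths, so every $e\preceq a$ has $T_e\ge m_H$. If the parent of $e$ is good, then also $T_e\ge m_{t(e)}$ by induction. Thus all the batches in $\widehat u(a)$ are large.

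Let $a'$ be good and of depth $h$. Its parent is good, so $T_{a'}\ge m_{h-1}\ge m_h$. If $a$ is as above and $\widehat u(a)\ge\widehat u(a')$, then (4) and $\varepsilon<w_h$ give

$$3g(a)\le6w_h+\tfrac12w_h+2w_h<9w_h.$$

By Assumption 1 there are at most $\lfloor C\kappa^h\rfloor\le\lfloor B_h/m_h\rfloor$ such nodes, counting $a'$ itself. So $a'$ is opened in the pass $m_h$, unless it was opened earlier with a larger size.

*Step 3: the output.* By Step 2 and the monotonicity of $T$, every node with $T_a\ge m_H$, at any depth, has only large batches on its path. A node $a'$ of depth $H+1$ and gap zero has a good parent, so $T_{a'}\ge m_H$. It also has $g(a')\le w_{H+1}\le\varepsilon$. Then (4) gives $g(a^{m_H})\le2\varepsilon$.

All cross-validation batches are large, since $\lfloor B_t\rfloor\ge B_t/2$ and $\omega(e)\ge t(e)+1$. Applying (4) to the winning candidate $\widehat a$ and to $a^{m_H}$ gives $3g(\widehat a)\le12\varepsilon$. Finally, $r_n\le\Delta(\widehat a)\le g(\widehat a)\le4\varepsilon$. ∎

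**Lemma 2.** *Every edge of level $t$ satisfies $\sigma(e)\le\sqrt2\,s_t$.*

*Proof.* We always have $\sigma(e)\le b_t$, which settles the case $\lambda=k$. Otherwise the rewards are nonnegative, $q>2$, $k=2$ and $\lambda=q'$. Let $X=\gamma^t(Y-r(e))$. It is centered and $X\ge-\gamma^tr(e)\ge-w_t$, so $\mathbb E|X|=2\,\mathbb EX_-\le2w_t$. By Hölder's inequality,

$$\mathbb EX^2\le(\mathbb E|X|)^{2-\lambda}\|X\|_q^\lambda\le2\,w_t^{2-\lambda}b_t^\lambda.\qquad∎$$

**Lemma 3.** *Let $n\ge2$. Conditionally on the past, a batch of size $m$ at an edge $e$ of level $t$ satisfies the following.*

*(i) In the robust version, for all $x\ge1$,*

$$\mathbb P\big(\mathrm{error}>16x\,\sigma(e)\,m^{-1/k}\big)\le(nx)^{-2}.$$

*(ii) In the plain version with $q=\infty$, for all $y>0$,*

$$\mathbb P(\mathrm{error}>y)\le2\exp\bigg(-\frac{my^2}{\min\{2b_t^2,\ 2\sigma(e)^2+\frac23b_ty\}}\bigg).$$

*Proof.* Part (ii) combines the inequalities of Hoeffding and Bernstein.

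For (i), let $p=\min(q,2)$, so that $1-1/p=1/k$. Independent centered variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $p\in[1,2]$ (von Bahr & Esseen, 1965). By Markov's inequality, the error of one group exceeds the threshold with probability at most $2(16x)^{-p}\le1/(8x)$. The error of the median exceeds it only if at least $\ell/2$ groups do. This has probability at most

$$2^\ell(8x)^{-\ell/2}=(2x)^{-\ell/2}\le(nx)^{-2}.\qquad∎$$

For the last lemma, fix $\varepsilon$ and $H=H(\varepsilon)$. Define $\bar s_t$ by (2) with $w_{\min(t,H)}$ in place of $w_t$. Then $\bar s_t\ge s_t$, with equality for $t\le H$. Put $\beta=\sqrt\gamma$ and $G=2/(1-\beta)^2$.

**Lemma 4.** *For every node $a$ and every edge $e$,*

$$\sum_{e'\preceq a}\bar s_{t(e')}\,\omega(e')^{1/k}\le GS_H\frac{\Delta(a)+\varepsilon}{\varepsilon},\qquad \bar s_{t(e)}\,\omega(e)^{1/k}\le GS_H\frac{w_{\min(t(e),H)}}{\varepsilon}.$$

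*Proof.* Since $\lambda/k\in[1/2,1]$, we have $\bar s_{t+1}\le\beta\bar s_t$. The ratio $s_t/w_t=\min\{b_t/w_t,(b_t/w_t)^{\lambda/k}\}$ is nondecreasing in $t$, because $\rho\le\gamma$. Let $\Omega=((H+1)\kappa^H)^{1/k}$, and note that $\Omega s_H\le S_H$. As $\varepsilon<w_H$,

$$s_t\le s_H\,w_t/\varepsilon\qquad\text{for }t\le H.\tag{5}$$

Split the edges of $a$ into three groups.

(a) The edges of level at most $H$ with a good parent contribute at most $S_H$.

(b) Suppose that some edges of level at most $H$ have a parent that is not good, and let $\tau$ be their smallest level. Then $\Delta(a)>w_\tau/2$. By (5), these edges contribute at most

$$\frac{\Omega s_\tau}{1-\beta}\le\frac{2\,\Omega s_H}{1-\beta}\cdot\frac{\Delta(a)}{\varepsilon}.$$

(c) An edge of level $H+j$ with $j\ge1$ has $\omega^{1/k}\le(j+1)\Omega$. These edges contribute at most

$$\Omega s_H\sum_{j\ge1}(j+1)\beta^j=\Omega s_H\big((1-\beta)^{-2}-1\big).$$

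Adding the three groups proves the first claim. For $t(e)\le H$, the second claim follows from (5) and $\omega(e)^{1/k}\le\Omega$. For $t(e)>H$, it follows from (c) and $w_H>\varepsilon$. ∎

## C. Proofs of the upper bounds

The edge and the size of each batch are determined before it is drawn. So if every large batch exceeds its tolerance with conditional probability at most $\delta$, then $\mathbb P(\xi^c)\le n\delta$.

**Proof of Theorem 1.** If $b=0$, apply Lemma 1 with $y=0$ and $\varepsilon=w_{h+1}$. Assume now that $b>0$, and set

$$\varepsilon_0=96\,GS_h(2C\Lambda/B)^{1/k},\qquad \varepsilon_1=\max(\varepsilon_0,w_{h+1}).$$

*Step 1: the tolerances.* Let $\varepsilon_1\le\varepsilon<\nu$ and $x=\varepsilon/\varepsilon_0\ge1$. Then $H=H(\varepsilon)\le h$, so $B\ge C(H+1)\kappa^H$ and $S_H\le S_h$. For an edge of level $t$, take

$$y(e)=\frac{\varepsilon\,\bar s_t\,\omega(e)^{1/k}}{4GS_H}.$$

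By Lemma 4, condition (3) holds and $y(e)\le w_{\min(t,H)}/4$. A large batch of size $m$ has $\omega(e)\ge B/(2Cm)$, and therefore

$$y(e)\ge24x\,\bar s_t(\Lambda/m)^{1/k}.\tag{6}$$

*Step 2: the probability of $\xi$.* In the robust version, Lemma 2 gives $24\bar s_t\ge16\sigma(e)$. By (6) and Lemma 3(i), a large batch exceeds its tolerance with probability at most $(nx)^{-2}$.

In the plain version, $k=2$, and the minimum in Lemma 3(ii) at $y=y(e)$ is at most $5\bar s_t^2$. This is clear if $\bar s_t=b_t$. Otherwise $\bar s_t^2=b_tw_{\min(t,H)}$, and we use $\sigma(e)^2\le2\bar s_t^2$ and $b_ty(e)\le\bar s_t^2/4$. By (6), the probability is then at most $2\exp(-115x^2\log_2n)\le(nx)^{-2}$.

*Step 3: the regret.* In both versions, Lemma 1 gives

$$\mathbb P(r_n>4\varepsilon)\le\frac{\varepsilon_0^2}{n\varepsilon^2}.$$

This also holds for $\varepsilon\ge\nu$, because $r_n\le\nu$. Integrating over $\varepsilon\ge\varepsilon_1$,

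$$\mathbb Er_n\le4\varepsilon_1+\frac{4\varepsilon_0^2}{n\varepsilon_1}\le4w_{h+1}+6\varepsilon_0.$$

The constant follows from $6\cdot96\cdot2\sqrt2<1700$. ∎

**Proof of Theorem 2.** Let $\bar h$ be the largest depth allowed in Theorem 1. If $\kappa=1$, then $\bar h+1=\lfloor B/C\rfloor$. If $\kappa>1$, then $\bar h=O(\log n)$ and $\kappa^{\bar h+1}>B/(C(\bar h+2))$, so $\rho^{\bar h+1}=\widetilde O(n^{-1/d_0})$. Thus $4\nu\rho^{\bar h+1}$ is bounded by the second term of the theorem, which settles $b=0$.

For $b>0$, write $d=d_\lambda$ and $\alpha=(b/\nu)^\lambda C\Lambda/B$. Since $\kappa\gamma^\lambda\rho^{k-\lambda}=\rho^{k-d}$, the second term in the minimum (2) gives

$$S_h\Big(\frac{C\Lambda}B\Big)^{1/k}\le\nu\alpha^{1/k}\sum_{t=0}^h(t+1)\rho^{(1-d/k)t}.\tag{7}$$

The same identity shows that $d\ge k$ forces $\kappa>1$, and hence $\bar h=O(\log n)$.

*Case 1: $d\le k$.* Take $h=\bar h$. The sum in (7) is bounded by a constant if $d<k$, and by $(\bar h+1)^2$ if $d=k$.

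*Case 2: $d>k$.* If $\alpha\ge1$, use $r_n\le\nu$. Otherwise take the largest $h\le\bar h$ with $\rho^h\ge\alpha^{1/d}$. Then $\rho^{h+1}\le\alpha^{1/d}+\rho^{\bar h+1}$, and (7) is at most $\nu(\bar h+1)^2\alpha^{1/d}$.

In both cases Theorem 1 gives the claim. For the last statement, $d_1\le2$ is equivalent to $\gamma\rho\kappa\le1$. ∎

**Proof of Theorem 3.** If $\Phi(\varepsilon)=0$, there is no noise and we take $y=0$. Otherwise take $y(e)=\sigma(e)\omega(e)^{1/k}/(4\Phi(\varepsilon))$, which satisfies (3). A large batch of size $m$ has $y(e)\ge16\sigma(e)m^{-1/k}$. Apply Lemma 3(i) with $x=1$, and then Lemma 1. ∎

**Proof of Corollary 1.** Here $b=1$ and $k=2$. An edge of level $t$ satisfies $v(e)\le\nu-\gamma^t(1-r(e))$, that is, $\gamma^t(1-r(e))\le\zeta+\Delta(e)$. Its observations have variance at most $1-r(e)$. Hence

$$\sigma(e)^2\le\gamma^t\min\{\gamma^t,\ \zeta+\Delta(e)\}\le\gamma^{Dt}(\zeta+\Delta(e))^{2-D}.$$

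We bound $\Phi(\varepsilon)$ using the three groups in the proof of Lemma 4. As $\kappa\gamma^D\le1$, group (a) contributes at most $(H+1)^{3/2}(\zeta+\Delta(a))^{1-D/2}$ to the numerator. By Lemma 2, groups (b) and (c) contribute $O(\Omega s_H/\varepsilon)$ to the ratio. Moreover $s_H\le\gamma^H=O(\varepsilon)$ and $\kappa^H\le(\nu/\varepsilon)^D$. Therefore

$$\Phi(\varepsilon)=O\Big((H+1)^{3/2}\big(\zeta^{1-D/2}\varepsilon^{-1}+\varepsilon^{-D/2}\big)\Big).$$

Let $\varepsilon$ be $\zeta^{1-D/2}n^{-1/2}+n^{-1/D}$ times a large enough polylogarithmic factor. If $\varepsilon\ge\nu$, there is nothing to prove. Otherwise $H=O(\log n)$, both conditions of Theorem 3 hold, and $\mathbb Er_n\le4\varepsilon+\nu/n$. ∎

## D. Proof of Theorem 4

Let $H=H(\varepsilon)$, $\mu_t=(1-\rho)w_t/2$ and $\eta=(1-\rho)\varepsilon/8$. Then $\sum_{t\ge h}\mu_t=w_h/2$, and $\eta\le\mu_t$ for $t\le H$.

*Step 1: the mean rewards.* The states are the nodes of the tree. The *core* consists of the root and of two subtrees, rooted at the actions $1$ and $2$. Each subtree has $\lceil\kappa^t\rceil$ nodes at depth $t+1$, and every core node has a core child. This is possible because $\lceil\kappa^t\rceil\le\lceil\kappa^{t+1}\rceil\le K\lceil\kappa^t\rceil$. The core has at most $4\kappa^h$ nodes of depth $h$.

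In problem $\mathcal M_0$, core edges of level $t$ have discounted mean reward $\mu_t$, and all other edges return zero. For a core edge $e$ of level at most $H$, problem $\mathcal M_e$ raises the discounted mean of $e$ by $\eta$. In $\mathcal M_e$, every first action that does not lead to $e$ has regret at least $\eta$.

All these problems satisfy Assumption 1. For part 1, a node of depth $h$ has

$$v(a)-u(a)\le w_h/2+\eta\,\mathbf 1\{h\le H\}\le w_h.$$

For part 2, let $a$ have depth $h$, and let its longest core prefix have depth $j$. Then $u(a)\le v^\star-w_j/2$. So $u(a)\ge v^\star-3w_h$ forces $w_j\le6w_h$, that is, $h-j\le J$. The prefix of $a$ at depth $\max(h-J,0)$ is then in the core. There are at most $4\kappa^hK^J\le C\kappa^h$ such nodes $a$.

*Step 2: the noise.* Call a level $t$ *noisy* if $t\le H$ and $s_t>\varepsilon$. All other levels are deterministic. At a noisy level we have $b_t\ge s_t>8\eta$, and we set

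$$z=\begin{cases}\eta&\text{if }q\le2,\\ b_t/4&\text{if }q>2\text{ and rewards are signed},\\ \min(\mu_t,b_t/4)&\text{if }q>2\text{ and rewards are nonnegative,}\end{cases}\qquad \pi=\Big(\frac{2z}{b_t}\Big)^{q'}.$$

Then $\eta\le z\le b_t/4$ and $\pi\le1/2$. A core edge of this level has the discounted observation

$$\gamma^tY=\mu_t+\eta-z+(z/\pi)Z.$$

Here $Z$ is Bernoulli with parameter $\pi$ at the raised edge, and with parameter $\pi(1-\eta/z)$ at every other core edge.

The means are $\mu_t+\eta$ and $\mu_t$, as required. The centered $L^q$ norm is at most $2(z/\pi)\pi^{1/q}=b_t$. In the nonnegative model $z\le\mu_t$, so $Y\ge0$.

Let $I_t$ be the Kullback–Leibler divergence of the unraised law with respect to the raised one. The inequality $\mathrm{kl}(\pi_0,\pi)\le(\pi_0-\pi)^2/(\pi(1-\pi))$ gives $I_t\le2\pi\eta^2/z^2$. According to the value of $z$, this is at most

$$2\Big(\frac{2\eta}{b_t}\Big)^k\ \ (q\le2),\qquad \frac{16\eta^2}{b_t^2}\ \ (q>2,\ z=b_t/4),\qquad \frac{8\eta^2}{(1-\rho)\,b_t^\lambda w_t^{2-\lambda}}\ \ (q>2,\ z=\mu_t<b_t/4).$$

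In each case, (2) gives $I_t\le\frac14(\varepsilon/s_t)^k$.

*Step 3: change of measure.* Choose $i\in\{1,2\}$ that is recommended with probability at most $1/2$ in $\mathcal M_0$. Let $N_e$ be the number of calls to $e$, and put $n_t=\frac14\max\{1,(s_t/\varepsilon)^k\}$.

Consider the core edges of level at most $H$ that begin with $i$. Over these edges, the numbers $n_{t(e)}$ sum to at least $M(\varepsilon)/4\ge n$, while the numbers $\mathbb E_0N_e$ sum to at most $n$. So one of these edges $e$, of level $t$, has $\mathbb E_0N_e\le n_t$.

We bound the total variation distance between the laws of the run in $\mathcal M_0$ and in $\mathcal M_e$.

- If level $t$ is deterministic, the two runs can be coupled to agree until $e$ is called. The distance is at most $\mathbb P_0(N_e\ge1)\le n_t=1/4$.
- If level $t$ is noisy, the chain rule bounds the divergence between the two runs by $I_t\,\mathbb E_0N_e\le1/16$. By Pinsker's inequality, the distance is again at most $1/4$.

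In $\mathcal M_e$, the planner therefore recommends $i$ with probability at most $3/4$. Its expected regret is at least $\eta/4=(1-\rho)\varepsilon/32$. ∎
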